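# An Integrality Gap Below Two for the Multi-survivable Network Design Problem with Even Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-survivable network design problem we are given a complete graph with non-negative edge costs and an integer requirement $r_i\ge 0$ at each vertex. We must buy edges, with repetition allowed, so that any two vertices $i,j$ are joined by $\min\{r_i,r_j\}$ edge-disjoint paths. Jain's algorithm rounds the linear programming relaxation within a factor of 2. We show that if all the requirements are even, then the integrality gap is at most $2-\varepsilon$ for an absolute constant $\varepsilon>0$. The constant is very small, but it does not depend on the costs, on the size of the graph, or on the number, size or ratio of the requirements. We also give a randomized algorithm with this guarantee that runs in expected polynomial time. For arbitrary vertex requirements, the same bound holds for half-integral solutions.

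## 1 Introduction

A communication network usually has centres of unequal importance. A small office may only need to stay connected after one cable fails, while a main exchange must withstand many failures. When several cables may be laid along one route, the designer has to decide how many to lay on each, so that every centre is adequately protected at the least total cost.

If all the centres need the same protection, very good approximation algorithms are known. Mixed requirements are harder, because a link bought for a minor centre may also carry paths between major ones. Treating each level of protection separately loses this saving, and raising every centre to the highest level is wasteful. In this paper we treat any number of even levels at once.

### 1.1 Multi-SNDP and Even Multi-SNDP

Let $G=(V,E)$ be a complete graph with edge costs $c\ge0$ and integer vertex requirements $r_i\ge0$. For $S\subset V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and for $F\subseteq E$ let $x(F)=\sum_{e\in F}x_e$. The *multi-survivable network design problem* (multi-SNDP) asks for an optimal integer solution of

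$$
\begin{aligned}
\text{minimize}\quad & cx\\
\text{subject to}\quad & x(\delta(S))\ge \min\{\max_{i\in S}r_i,\ \max_{j\notin S}r_j\}\quad\text{for all }\emptyset\subset S\subset V, \qquad (1)\\
& x\ge0 .
\end{aligned}
$$

We write $opt_{LP}$ for the optimal value of the linear program (1). The *integrality gap* is the supremum of the ratio of the integer optimum to $opt_{LP}$. If every $r_i$ is even, we call the problem *even multi-SNDP*. Let $r_m$ and $r_l$ be the largest and the smallest nonzero requirement.

Jain [8] proved that the integrality gap is at most 2. This cannot be improved without some restriction, since the gap is 2 when all the requirements equal 1. Goemans and Bertsimas [5] gave a heuristic which, for even requirements $0=\rho_0<\rho_1<\dots<\rho_q$, has guarantee $\frac32\sum_j(\rho_j-\rho_{j-1})/\rho_j$. Boyd and Cameron [3], whose paper is our starting point, proved the bound $\frac32 r_m/r_l$ for even $r_m$. This is below 2 when $r_m/r_l<\frac43$.

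More is known when all the nonzero requirements equal $k$. Karlin, Klein and Oveis Gharan [11] went slightly below $\frac32$ for $k=2$. Hershkowitz, Klein and Zenklusen [6] obtained $1+10/k$, and the work of Kumar and Swamy [12] and Nutov [14] improves this to $1+2/k$ for even $k$. By scaling, this gives $(r_m+2)/r_l$ for even multi-SNDP. None of these bounds is below 2 for the requirements $\{2,4\}$, and each of the bounds for mixed requirements, other than Jain's, can be arbitrarily large.

We prove that even multi-SNDP has integrality gap at most $2-\varepsilon$ for an absolute constant $\varepsilon>0$, and we give a randomized algorithm with this guarantee. The constant comes from nested pigeonhole arguments and is far too small to be of practical use.

### 1.2 Related Problems and Overview

Guarantees below 2 are known for the Steiner tree [4] and Steiner forest [1] problems, although not relative to the cut relaxation. Hommelsheim and Kollenberg [7] recently went below 2 for the 2-edge connected subgraph problem without repeated edges, when the ratio of the edge costs is bounded. One of their algorithms buys some edges at a saving and finishes with Jain's algorithm, and ours also has this form.

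Our basic step is to round $x/2$ to an integer solution $z$ for half of the requirements, and to cover the other half by $(\frac12+s)x-2sz$. This saves cost, provided that $x$ has enough weight on or near the edges of $z$ for the subtraction to be possible. Most of the work concerns the edges where it does not.

The remainder of the paper is arranged as follows. Section 2 gives the background, and Section 3 gives the basic step. In Section 4 we show that, at most places and scales, the vertices lie close to a nearly straight path. This is in the spirit of Jones' travelling salesman theorem [10] and of the charging arguments for light spanners [13]. Edges that follow such a path can be merged on it. Most other edges either have enough weight nearby or lie in crowded places. In Section 5 we show that either the ends of the crowded edges gather near few points, or the solution contains many long pieces on which a saving can be made separately. Section 6 proves the main results, and Section 7 applies them to requirements that are not all even.

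## 2 Iterative Rounding, Rerouting, and Clusters

A vector is *feasible* if it satisfies the constraints of (1). We allow parallel edges, so that different parts of a vector can be kept apart. We need two known theorems.

**Theorem 1** (Goemans and Bertsimas [5]) *The value $opt_{LP}$ is unchanged when $G$ is replaced by the complete graph on the vertices of positive requirement, with shortest path distances as costs.*

Solutions of the new instance map back to $G$ at no extra cost. We may also identify vertices at distance zero, keeping the larger requirement. Thus, unless stated otherwise, $c$ is a metric and the requirements are even and positive.

**Theorem 2** (Jain [8]) *Let the requirements be any non-negative integers, let $H\ge0$ be an integer vector, and let $F$ be a set of edges. Every nonzero vertex of $\{y\in[0,1]^F: H+y\text{ is feasible}\}$ has a coordinate of at least $\frac12$. Consequently, if $y\ge0$ and $H+y$ is feasible, an integer vector $0\le y'\le\lceil y\rceil$ with $H+y'$ feasible and $cy'\le2cy$ can be found in polynomial time.*

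A *plan* is a pair $(z,y)$ of non-negative vectors with $z$ integer. Its *price* is $cz+2cy$. When we speak of the cuts or the feasibility of a plan, we mean those of $z+y$. By Theorem 2, a feasible plan yields an integer solution that costs at most its price.

**Lemma 1** *Let $x$ be feasible, and let $F$ be a set of edges with both ends in $Y\subseteq V$. The values on $F$ can be changed, keeping feasibility and not increasing the cost, so that at most $2|Y|$ of them are positive.*

**Proof:** Fix the other values and take an optimal vertex of the resulting linear program. Jain's uncrossing argument [8], which does not use integrality, shows that this vertex is determined by a laminar family of tight sets whose cuts are linearly independent on its support. The intersections of these sets with $Y$ are distinct, nonempty and laminar, so there are at most $2|Y|$ of them. ∎

We call $c_e$ the *length* of $e$, $x(F)$ the *weight* of $F$, and $\sum_{e\in F}c_ex_e$ the *cost* of $F$. An edge has *class* $j$ if $2^j\le c_e<2^{j+1}$. The ball $B(u,t)$ is the set of vertices within distance $t$ of $u$. A set is *$t$-separated* if its vertices are pairwise at least $t$ apart. A vector *dominates* another if it is at least as large on every cut. To *reroute* weight from an edge is to move it onto every edge of a path with the same ends. The result dominates the original vector and costs at least as much.

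Order the vertices by requirement, breaking ties in a fixed way, and call the largest vertex of a set $X$ its *top*. To *detach* $X$ is to reroute every edge of $\delta(X)$ through the top $h$. This costs at most $2\,\mathrm{diam}(X)\,x(\delta(X))$, and afterwards $h$ separates $X$ from the other vertices. A vector with this separation property is feasible if and only if its parts on $X$ and on $(V\setminus X)\cup\{h\}$ are feasible for the instances on those sets. This holds because all paths between the two parts pass through $h$, and $r_h$ is largest in $X$.

The next lemma supplies sets that are cheap to detach. Its proof is the ball-growing construction of Jerrard [9] and Sandier [15].

**Lemma 2** *Let $x\ge0$ and $N>1$, and let a family of balls of total radius $R$ be given. There are disjoint sets $X$, called clusters, of diameter at most $2NR$, such that every ball lies in a cluster and*
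$$\sum_X\mathrm{diam}(X)\,x(\delta(X))\le\frac{2cx}{\ln N}.$$

**Proof:** Two balls touch if the distance between their centres is at most the sum of their radii. A group is a connected component of this relation. Its cluster $X$ is the union of its balls, and its size $\rho_X$ is the sum of their initial radii. As $\tau$ runs from 1 to $N$, grow every radius at a rate equal to the size of its group. For centres $i,i'$ of one group, with current radii $R_i,R_{i'}$, the inequality $c(i,i')+R_i+R_{i'}\le2\tau\rho_X$ is preserved by growth and by merging. Hence $\mathrm{diam}(X)\le2\tau\rho_X$.

Let $g(p)=\max\{0,\max_i(R_i-c(i,p))\}$. This grows at rate $\rho_X$ while $p\in X$. Also, $g(p)+g(q)\le c(p,q)$ until $p$ and $q$ lie in a common cluster. Therefore $\int_1^N\sum_X\rho_X\,x(\delta(X))\,d\tau\le cx$, and at some time $\tau\sum_X\rho_X\,x(\delta(X))\le cx/\ln N$. ∎

## 3 Rounding Half of the Requirements

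We first show the basic step in its simplest form.

**Proposition 1** *Let $x$ be feasible for even multi-SNDP, with every positive coordinate at least $v$, where $0<v\le\frac23$. Then there is an integer solution of cost at most $(2-\frac{v}{2-v})cx$. For half-integral $x$ this is $\frac53cx$.*

**Proof:** Apply Theorem 2 to $x/2$ and the halved requirements. We obtain $z\le\lceil x/2\rceil\le x/v$ with $cz\le cx$ and $2z$ feasible. Let $s=v/(4-2v)\le\frac14$ and $y=(\frac12+s)x-2sz\ge0$. Then $z+y$ is a convex combination of $x$ and $2z$, so it is feasible. Its price is $(1-4s)cz+(1+2s)cx\le(2-2s)cx$. ∎

In general we subtract from edges close to those of $z$. Let $\theta_0=2^{-12}$. From now on $\theta$, $\sigma$ and $v$ lie in $(0,\theta_0]$, and $\theta$ is a power of 2.

In the vertex set under consideration, choose for each $j$ a maximal $\theta2^j$-separated set of *centres*, and assign each vertex to a nearest centre. A *$\theta$-bundle* consists of the class $j$ edges whose ends are assigned to a given pair of centres. An edge is *$(\theta,v)$-heavy* in $x$ if $x_e\ge v$ or if its bundle has weight at least $v/\theta$. Let $h_{\theta,v}(x)$ be the cost of the heavy edges.

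We use a mean-preserving form of iterative rounding (see, for example, [2]), with an extra step that keeps $z$ from piling up in one bundle.

**Lemma 3** *Let $x=\sum_ix^i$ be feasible for even requirements, where $x^i$ is a vector on a vertex set $V_i$. Zero requirements and zero lengths are allowed. We can sample integer vectors $z^i$ on $V_i$ such that $2\sum_iz^i$ is feasible and the following hold.*

*(a) $\mathbb E[cz^i]\le cx^i$.*

*(b) If $x^i$ is a single edge of value $w$, then $z^i$ consists of at most $\lfloor w/2\rfloor+1$ copies of that edge, and the probability of equality is at most $2(w/2-\lfloor w/2\rfloor)$.*

*(c) For any $\theta$ and $v$, with $s=v/4$, we can find $y^i\ge0$ on $V_i$ such that the plan $(z^i,y^i)$ dominates $(\frac12+s)x^i+(1-2s)z^i$ and has expected price at most*
$$2cx^i-\frac v2\Big(2h_{\theta,v}(x^i)-(1+32\theta)cx^i\Big).$$

**Proof:** Keep the edges of the different $x^i$ apart, and call them *original*. For an original edge $e=pq$, let $A(e)$ be the set of original edges $p'q'$ of the same part with $c(p,p'),c(q,q')\le c_e/100$. This set contains the $\theta$-bundle of $e$ for every $\theta$. Start with $H=\lfloor x/2\rfloor$ and $\xi=x/2-H$. While $\xi\ne0$, apply the first possible step below.

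1. If $\xi(A(e))\ge1$ for some $e$, reroute weight 1 from $A(e)$ along the paths $p'pqq'$. The unit on $e$ goes into $H$. The edges $p'p$ and $qq'$ become new edges of $\xi$ in the same part.
2. If $\xi_e\ge\frac12$ for some $e$, *round* $e$: add a copy of it to $H$ and set $\xi_e=0$.
3. Consider the polytope of vectors $\xi'$ on the support of $\xi$ with $0\le\xi'\le1$, with $2(H+\xi')$ feasible, and with $\xi'(A(e))\le1$ for all $e$. Replace $\xi$ by a random vertex of this polytope with mean $\xi$.

After step 3, either some $\xi(A(e))=1$, or $\xi$ is a vertex of the polytope in Theorem 2. So step 1 or 2 applies, or $\xi=0$. Step 1 lowers the weight of the original edges by 1, and no step raises it in expectation. Thus the expected number of steps is polynomial. The vector $2(H+\xi)$ stays feasible, and we let $z^i$ be part $i$ of the final $H$.

For (b), the value of the edge is a martingale until one copy is bought. At that time the value is at least $\frac12$, and afterwards it is 0.

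Now restrict to one part and drop the index $i$. Let $R$ be the set of heavy original edges rounded so far, let $c(R)$ be their total length, and let
$$\Psi=cH-4s\,c(R)+2c\xi-8s\sum_{e\text{ heavy, original}}c_e\xi_e .$$
Initially $\Psi\le cx-4s\,h_{\theta,v}(x)$. Step 1 changes $\Psi$ by at most $1.04c_e-2(1-4s)(0.98)c_e\le0$. Step 2 does not increase it, and step 3 preserves its mean. Hence
$$\mathbb E[cz-4s\,c(R)]\le cx-4s\,h_{\theta,v}(x).\qquad(2)$$
The same argument with $s=0$ proves (a).

Let $n_B$ be the number of original edges rounded in a bundle $B$. The number rounded so far, plus $2\xi(B)$, is a supermartingale. Hence $\mathbb E[n_B]\le x(B)$. Moreover, $\xi(B)<1$ whenever an edge is rounded, so the expected number of later roundings in $B$ is then at most 2. It follows that $\mathbb E[n_B(n_B-1)]\le4\mathbb E[n_B]$, and so
$$\mathbb E[(n_B-1/\theta)^+]\le4\theta\,x(B).\qquad(3)$$

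To construct $y$, start with $(\frac12+s)x$. In each bundle of weight at least $v/\theta$, take up to $1/\theta$ edges $e$ of $R$. For each of them, reroute weight $2s$ of the bundle through $e$, and then delete this weight from $e$. Every edge of $R$ in a lighter bundle has $x_e\ge v$, and we simply delete $2s$ from it. In both cases there is enough weight. The deleted weight is at most $2sz$, which gives the domination.

Each treated edge lowers $cy$ by at least $2s(1-8\theta)c_e$. By (3), the untreated edges of $R$ have expected total length at most $8\theta\,cx$. Thus the expected price is at most
$$\mathbb E[cz-4s\,c(R)]+(1+2s)cx+64s\theta\,cx,$$
and (c) follows from (2). ∎

## 4 Spanning Trees at Different Scales

Throughout this section, $U$ is a vertex set, $T$ is the length of its minimum spanning tree, and $a,b\in U$. Balls are taken in $U$.

**Lemma 4** *For every $\sigma$ there is a constant $C_1(\sigma)$, which we take to be non-increasing in $\sigma$, as follows. For the integers $j$ with $2^j\le T/\sigma$, we can construct sets $Z_j\subseteq U$ and trees $S_j$ on subsets of $U$ such that:*

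*(a) If each $Y_j\subseteq Z_j$ is $\sigma2^j$-separated, then $\sum_j2^j|Y_j|\le C_1(\sigma)T$.*

*(b) Let $u\notin Z_j$ and $\ell=2^j$. Then $S_j$ contains a path $P$, with both ends outside $B(u,8\ell)$, that has a vertex within $\sigma\ell$ of each vertex of this ball. Its edges have length at most $\sigma\ell$, and any subpath with ends $p,q$ has length at most $c(p,q)+\sigma\ell$.*

*(c) The edges of the trees belong to a hierarchy in which each edge is either basic, or has as its children the edges of a path joining its ends. Each edge has at most one parent. The basic edges have total length at most $(1+\sigma)T$. The edges without a parent, called roots, have total length at least $c(a,b)$.*

**Proof:** Let $\Lambda=100/\sigma$. If $\Lambda2^j$ is less than every distance, let $S_j$ be a fixed minimum spanning tree. For each larger $j$, put $\ell=2^j$ and obtain $S_j$ from $S_{j-1}$ in the following round.

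First *trim* the tree. Root it at $a$, and delete every subtree that avoids $a$ and $b$ and whose height, including its parent edge, is less than $\ell$. Next mark $a$ and $b$ only. A path is *bare* if its inner vertices are unmarked and have degree 2. As long as possible, take a bare path from $p$ to $p'$ of length $D\le\Lambda\ell$ and apply one of two operations.

- *Shortcut.* If $D>c(p,p')+\sigma\ell$, replace the path by a new edge $pp'$. Mark $p$ and $p'$.
- *Swap.* If $D\ge\Lambda\ell/2$, and deleting the path leaves on the side of $p'$ a vertex $q$ with $c(p,q)\le30\ell$, replace the path by a new edge $pq$. Mark $p$, $p'$ and $q$.

A shortcut edge is the parent of the edges it replaces. All other edges are basic. A swap shortens the tree by at least $30\ell/\sigma$, so the swap edges have total length at most $\sigma T$. The edges of the last tree are roots, and they connect $a$ and $b$. This proves (c).

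In the rest of the proof, constants in $O(\cdot)$ depend only on $\sigma$. Each operation shortens the tree by at least $\sigma\ell$. Hence the sum of $\ell$ over all operations is $O(T)$, and so is the total length of all edges that ever appear.

Let $M_j$ consist of the vertices of $S_j$ that are marked, have degree other than 2, or are ends of edges longer than $\sigma\ell$. We claim that
$$\sum_j2^j|M_j|=O(T).\qquad(4)$$
The vertices $a,b$ contribute $O(T)$, and the other marked vertices are charged to the operations. An edge of length $D$ is longer than $\sigma2^j$ only for values $2^j$ with sum $O(D)$. An unmarked leaf was a leaf after trimming. So it either has a parent edge of length at least $\ell/2$, or it lost descendants of total length at least $\ell/2$ in this round. Finally, a tree has fewer vertices of degree at least 3 than leaves. This proves (4).

Call a vertex $p$ of $S_j$ *plain* if its tree distance from $M_j$ exceeds $2\Lambda\ell$. The vertices within tree distance $40\ell$ of a plain vertex form a bare path $P(p)$, to which no shortcut applies. This path contains every vertex $q$ of $S_j$ with $c(p,q)\le30\ell$. Indeed, if the tree path from $p$ to $q$ has length at most $\Lambda\ell$, then it is bare and so has length at most $31\ell$. Otherwise a swap applies to an initial part of it.

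Call a vertex of $U$ *lost* if it is more than $\sigma\ell/4$ from every vertex of $S_j$. Let $u\in Z_j$ if $u$ has no plain vertex within $\sigma\ell/4$, or if $B(u,8\ell)$ contains a lost vertex. If $u\notin Z_j$, the path $P(p)$ of a plain vertex within $\sigma\ell/4$ of $u$ satisfies (b).

For (a) we count three kinds of vertices of $Y_j$.

*Lost vertices.* A vertex deleted in round $i$ is within $(\Lambda+1)2^i$ of $S_i$, so every vertex of $U$ is within $2(\Lambda+1)2^i$ of $S_i$. Thus there is a constant $n_0$ such that every vertex is within $\sigma\ell/8$ of $S_{j-n_0}$. If $u$ is lost, the edges of $S_{j-n_0}$ with an end in $B(u,\sigma\ell/4)$ have total length at least $\sigma\ell/8$, and none of them is in $S_j$. These balls are disjoint, so an edge is counted at most twice, for at most $n_0$ values of $j$. The contribution is $O(T)$.

*Vertices that are not lost and have no plain vertex within $\sigma\ell/4$.* Their nearest tree vertices are $\sigma\ell/2$-separated. They lie in $M_j$ or on at most $2|M_j|$ paths of length at most $2\Lambda\ell$. By (4), the contribution is $O(T)$.

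*The remaining vertices.* Take a maximal $\ell$-separated set of lost vertices. Each remaining vertex is within $9\ell$ of a member of this set. Those near the same member are within $\sigma\ell/4$ of a single path $P(p)$, so there are $O(1)$ of them. The bound for lost vertices again gives $O(T)$. ∎

A class $j$ edge is *$\sigma$-aligned* if it has an end outside $Z_j$. A vector on $U$ satisfies the *partition inequalities* if, for every partition of $U$ into $n$ parts, the edges between different parts have weight at least $n-1$. Every feasible vector does, since all its cuts have weight at least 2.

**Lemma 5** *Let $x$ satisfy the partition inequalities on $U$, and let $F$ be a set of $\sigma$-aligned edges of cost $\beta$.*

*(a) $T\le cx-(1-\sigma)\beta$. In particular, $T\le cx$.*

*(b) If $\beta\ge0.45\,cx$, there is a plan that dominates $x$ and has price at most $1.97\,cx$.*

*(c) For any $v$, the set $F$ can be rerouted at an extra cost of at most $\frac v2(T-c(a,b))+6\sigma\,cx$, so that the resulting edges of value less than $v$ cost at most $3(\sigma+v)cx$.*

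**Proof:** By Lemma 4(b), an edge $e\in F$ of class $j$ can be rerouted along a path of $S_j$ of length at most $(1+3\sigma)c_e$, together with two end edges. Every edge used has length at most $\sigma c_e$.

Let $n(t)$ be the number of components of the graph formed by all edges of length at most $t$. Then $T=\int_0^\infty(n(t)-1)\,dt$, and $n(t)-1$ is at most the weight between these components. An edge $e$ joins different components only for $t<c_e$, and only for $t<\sigma c_e$ if $e\in F$. This proves (a).

Reroute all of $F$ as above. The end edges cost at most $2\sigma\beta$. The rest puts loads, of cost at most $(1+3\sigma)\beta$, on the hierarchy of Lemma 4(c). For a number $\nu>0$, choose $m$ uniformly from $[0,\nu)$ and give $m$ to every root. Working downwards, each edge adds its load to the amount it receives, keeps the largest possible multiple of $\nu$, and passes the remainder to each of its children. A basic edge retains its remainder. Every remainder is uniform in $[0,\nu)$, so the expected multiple kept by an edge equals its load. The result dominates the loads.

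For (b), take $\nu=1$. Put into $z$ the kept amounts, and one copy of each basic edge whose remainder is at least $\frac12$. Put the other remainders, the end edges and the edges outside $F$ into $y$. A remainder then has expected price $\frac34$ per unit length. By (a), the expected price is at most
$$2(cx-\beta)+(1+7\sigma)\beta+\tfrac34(1+\sigma)T\le(2.75+8\sigma)cx-1.75\beta\le1.97\,cx.$$

For (c), take $\nu=v$. On each chain from a root to a basic edge, take the first edge that keeps a positive multiple, or the basic edge if there is none. Subtract $m$ from each edge so chosen. The outcome is a rerouting of the loads, in which the roots receive nothing. By the triangle inequality, the chosen edges are together at least as long as the roots. So the expected extra cost is at most
$$5\sigma\beta+\frac v2\big((1+\sigma)T-c(a,b)\big).$$
Values below $v$ occur only on end edges, basic edges and chosen edges, where they cost at most $2\sigma\beta+2v(1+\sigma)T$. In both parts, we fix a value of $m$ that meets the stated bound. ∎

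An edge $e$ is *$(\theta,K)$-crowded* if, for some end $u$, the ball $B(u,c_e/\theta)$ contains a $\theta^2c_e$-separated set of $K$ vertices. It is *$(\theta,K)$-tame* if, for some end $u$, the ball $B(u,10c_e)$ contains no $\theta c_e/2$-separated set of $K$ vertices. An edge that is not crowded is tame. It remains tame if its ends are moved by at most $c_e/10$ and vertices are deleted from $U$.

**Lemma 6** *(a) For any vector on $U$, the $(\theta,K)$-tame edges that are not $\sigma$-aligned and lie in $\theta$-bundles of weight less than $m$ cost at most $2mK^2C_1(\sigma)T$.*

*(b) There is a constant $C_2(\theta)$ such that, for $K\ge C_2(\theta)$, we can find sets $W_j\subseteq U$ with $\sum_j2^j|W_j|\le C_2(\theta)T/K$ as follows. Every $(\theta,K)$-crowded edge of class $j$ has both ends in a ball of radius $8\cdot2^j/\theta$ about a vertex of $W_j$.*

**Proof:** (a) For each such edge of class $j$, choose an end that shows it to be tame. These ends lie in $Z_j$. Let $Y_j$ be a maximal $2^j$-separated set of them. The two centres of each bundle in question are within $4\cdot2^j$ of one vertex of $Y_j$, and by tameness there are fewer than $K$ centres this close to it. So there are at most $K^2|Y_j|$ bundles, each of cost at most $m2^{j+1}$. Now apply Lemma 4(a).

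(b) Apply Lemma 4 with $\sigma=\theta^3/100$, and put $\ell=2^i=2^{j+1}/\theta$. An end $u$ that shows a class $j$ edge to be crowded has a $50\sigma\ell$-separated set of $K$ vertices in $B(u,\ell)$. If one of these were outside $Z_i$, all of them would be within $\sigma\ell$ of a path of length at most $3\ell$, and so $K=O(1/\sigma)$. Hence, for large $K$, they all lie in $Z_i$. Let $W_j$ be a maximal $3\ell$-separated set of such ends. Then $Z_i$ contains a $\sigma\ell$-separated set of size $K|W_j|$, and Lemma 4(a) gives the bound. Both ends of a crowded edge are within $4\ell$ of a single vertex of $W_j$. ∎

## 5 Pieces

Let $Q$ be a vertex set with two *hubs* $a,b\in Q$, both having the largest requirement $\rho$ in $Q$. The other vertices form its *interior*. A vector on $Q$ *has width $w$* if every cut separating $a$ from $b$ has weight at least $w$, and the cut of every nonempty subset $X$ of the interior has weight at least $\max_{i\in X}r_i$. Given disjoint sets of this kind, the *reduced instance* is obtained by deleting their interiors.

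**Proposition 2** *Suppose that a vector, together with an edge of value $w_Q$ between the hubs of each $Q$, is feasible for the reduced instance. Replacing each of these edges by a vector of width $w_Q$ on $Q$ gives a feasible vector.*

**Proof:** Take a cut, and a vertex of largest requirement on each side. If one of these two vertices is interior and is separated from both its hubs, the condition on interior sets covers the cut. Otherwise the cut has the same requirement as its restriction to the reduced instance, and it has at least the weight of that restriction. ∎

Let $x$ be feasible, and let $x_Q$ be its restriction to the edges inside $Q$. We call $Q$ a *piece* if no edge of positive value joins its interior to $V\setminus Q$, and the minimum $a$–$b$ cut of $x_Q$ has weight $w\ge\rho/2$. Its *length* is $c(a,b)$. It is a *$C$-piece* if $cx_Q\le C\,c(a,b)$.

Note that $x_Q$ has width $w$, and that replacing disjoint pieces by edges of value $w$ gives a feasible vector for the reduced instance. Since $w\ge1$, a vector of width $w$ satisfies the partition inequalities on $Q$.

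**Lemma 7** *For every $C\ge1$ there is $\gamma(C)>0$ as follows. Given a feasible vector $x$ and disjoint $C$-pieces of total length $L^*$, we can sample a feasible plan of expected price at most $2cx-\gamma(C)L^*$.*

**Proof:** We first fix the constants. Given an integer $K_0$, choose $v_0$, $p$ and $\theta$ with
$$2(v_0/\theta_0)K_0^2C_1(\theta_0)\le0.005,\qquad p=v_0/1000,\qquad\theta\le p^2/(1000C).$$
Given also an integer $K$, put $v_1=\theta$. For $i=1,\dots,1/\theta$, put $\sigma_i=\theta v_i$ and choose $v_{i+1}<v_i$ with
$$2(v_{i+1}/\theta)K^2C_1(\sigma_i)\le\theta.$$
Let $v_*$ be the smallest $v_i$, and choose $K'>K$ large enough for Step 1 below.

Starting from $K=1$ and repeatedly replacing $K$ by $K'$, form $\lceil C/\theta\rceil$ pairs $(K,K')$. Let $K_0'>K_0$ exceed all these numbers. Starting from $K_0=1$ and repeatedly replacing $K_0$ by $K_0'$, form $\lceil200C\rceil$ pairs $(K_0,K_0')$. Thus all the constants come from a finite set that depends only on $C$.

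*Step 1: Removing the crowded edges.* Consider a piece $Q$ of length $L$, with crowding measured in $Q$. By the pigeonhole principle, choose a pair $(K_0,K_0')$ for which the $(\theta_0,K_0)$-crowded edges that are not $(\theta_0,K_0')$-crowded cost at most $L/200$. Then choose one of its pairs $(K,K')$ for which the $(\theta,K)$-crowded edges that are not $(\theta,K')$-crowded cost at most $\theta L$.

Cover the $(\theta,K')$-crowded edges, which include the $(\theta_0,K_0')$-crowded ones, by the balls of Lemma 6(b). Apply Lemma 2 to these balls and $x_Q$, with $N=\sqrt{K'}$. For large $K'$ the clusters have diameter less than $L$, and
$$\sum_X\mathrm{diam}(X)\,x_Q(\delta(X))\le\theta v_*L/100.\qquad(5)$$
Detach the clusters within $Q$, using a hub as the top of a cluster that contains it. The vectors inside the clusters go into the fractional part of the plan. By (5), detaching raises the price by less than $\theta v_*L$.

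What remains is a vector $x^\circ$ of width $w$ on a subset $Q^\circ$ of $Q$. Put $G=cx^\circ$, so that $L\le G\le2CL$. From here on, Sections 3 and 4 are applied to $Q^\circ$, and $T\le G$ is the length of its minimum spanning tree. The edges with an end moved by more than a tenth of their length had cost at most ten times the sum in (5). Hence, in $x^\circ$, the edges that are not $(\theta_0,K_0)$-tame cost at most $0.01G$, and those that are not $(\theta,K)$-tame cost at most $2\theta G$.

*Step 2: Making edges heavy.* Choose $i$ such that the $\theta$-bundles of $x^\circ$ with weight in $[v_{i+1}/\theta,\,v_i/\theta)$ cost at most $\theta G$, and put $v=v_i$. Let $F$ be the set of $\sigma_i$-aligned edges in bundles of weight less than $v_{i+1}/\theta$, and let $\beta$ be its cost. By Lemma 6(a), the bundles of weight at least $v/\theta$ cost at least $G-\beta-4\theta G$. By Lemma 5(a), $G\ge T+\beta-\theta G$. We define $\hat x$ in two cases.

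*Case 1: $\beta\le T-L$.* Let $\hat x=x^\circ$. Then
$$2h_{\theta,v}(\hat x)-c\hat x\ge G-2\beta-8\theta G\ge L-9\theta G.$$

*Case 2: $\beta>T-L$.* Obtain $\hat x$ by applying Lemma 5(c) to $F$. Then $0\le c\hat x-G\le\frac v2(T-L)+6\theta vG$. The edges that are not heavy cost at most $10\theta G$, so
$$2h_{\theta,v}(\hat x)-c\hat x\ge G-20\theta G\ge2T-L-21\theta G.$$

In both cases $\hat x$ has width $w$, $c\hat x\le(1+\theta)G$, and
$$2c\hat x-\frac v2\Big(2h_{\theta,v}(\hat x)-(1+32\theta)c\hat x\Big)\le2G-\frac v2(L-100\theta G).\qquad(6)$$

*Step 3: Rounding.* In each piece, add a vertex $a'$ of requirement 0 at the position of $a$. Move the ends of the edges of $\hat x$ from $a$ to $a'$, and add an edge $aa'$ of value $w$ and length 0. An interior set containing $a'$ has cut weight at least $2w\ge\rho$. So the width is still $w$, and the whole vector is feasible by Proposition 2.

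Apply Lemma 3, taking as parts each $\hat x$, each edge $aa'$, and the vector $x^{out}$ outside the pieces. For a piece, let $z_Q$ be the integer vector obtained from $\hat x$. Let $\kappa$ be the smaller of the number of copies of $aa'$ and the minimum $a'$–$b$ cut of $z_Q$. Now identify $a'$ with $a$ again. Then $2z_Q$ has width $2\kappa$. Also $2z^{out}$, together with an edge of value $2\kappa$ for each piece, is feasible for the reduced instance, as we see by extending each cut in the cheapest way.

Let $q=\Pr[\kappa>w/2]$ and $t=w/2-\lfloor w/2\rfloor$. Lemma 3(b) gives $q\le2t$, and so
$$\mathbb E[(2\kappa-w)^+]=2(1-t)q\le(2-q)q=1-(1-q)^2.\qquad(7)$$

*Step 4: The first plan.* Outside the pieces use $(z^{out},x^{out}/2)$. In each piece use the plan of Lemma 3(c) for $(\theta,v)$, and add weight $s(2\kappa-w)^+$ on the edge $ab$ to its fractional part, where $s=v/4$. This plan has width $w/2+\kappa$, because
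$$(\tfrac12+s)w+(1-2s)\kappa+s(2\kappa-w)^+\ge w/2+\kappa.$$
The whole plan is therefore feasible by Proposition 2. By (6) and (7), the expected price on $Q^\circ$ is at most
$$2G-\frac v2\big((1-q)^2L-100\theta G\big).$$
We compare with the price $2cx_Q$, and include the cost of Step 1. A piece with $q\le1-p$ saves at least $vp^2L/4$ in expectation, and any other piece loses at most $L$. By Lemma 3(a), nothing is lost outside the pieces.

*Step 5: The second plan.* Outside the pieces use $(0,x^{out})$. In each piece we use the cheapest available plan of width $w$, and $(0,x_Q)$ is always available. We show that there is a saving when $q>1-p$.

If the $\theta_0$-aligned edges of $x^\circ$ cost at least $0.45G$, Lemma 5(b) gives a plan of price at most $1.97G$. Suppose they do not. By Lemma 6(a), the edges of $F$ that are not $\theta_0$-aligned cost at most $3\theta G$. Apply Lemma 6(a) also to the $\theta_0$-bundles of $x^\circ$ with $F$ removed, which is a part of $\hat x$. This gives
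$$h_{\theta_0,v_0}(\hat x)\ge(1-0.45-3\theta-0.01-0.005)G\ge0.53G.$$
Hence the plan of Lemma 3(c) for $(\theta_0,v_0)$ has expected price at most $2G-0.02v_0G$. It has width $w$ whenever $\kappa>w/2$. Prices are non-negative, so using it on this event saves in expectation at least
$$2Gq-(2G-0.02v_0G)\ge0.01v_0L.$$
In either case the saving is more than twice the cost of Step 1.

Thus there is $\gamma_1\in(0,1]$, depending only on $C$, such that a piece saves $\gamma_1L$ in the first plan if $q\le1-p$, and in the second plan if $q>1-p$. If the pieces of the second kind have total length at least $\gamma_1L^*/4$, the second plan saves at least $\gamma_1^2L^*/4$. Otherwise the first plan saves at least $\gamma_1L^*/2$. We return the cheaper plan. ∎

We now show how to find pieces. Let $u$ be an end of a class $j$ edge $e$, and let $m_k(e,u)$ be the weight of the class $j$ edges with an end in $B(u,2^{j-k})$. We call this end *$k$-thin* if $m_k(e,u)<2^{30-k}$.

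**Lemma 8** *For every positive integer $k_1$ and every $\zeta\in(0,1)$ there are $k_2$, $K$ and $\gamma>0$ such that, given a feasible vector $x$, we can do one of the following.*

*(i) Sample a feasible plan of expected price at most $(2-\gamma)cx$.*

*(ii) Find $k\in[k_1,k_2]$ such that the $(\theta_0,K)$-crowded edges that have a $k$-thin end with $m_{k_1}<1$ cost at most $\zeta\,cx$.*

**Proof:** Put
$$d=k_1+20,\quad\lambda=2^{-35}\zeta/d,\quad M=16/\lambda,\quad R=\lceil8M\rceil+1,\quad C=2M\cdot5^{R+2}.$$
We choose $\sigma$ small and $N$ large in terms of these constants, then $k_2$ large, and finally $K$ large. Let $k_3=k_2+30$. Take the sets $W_j$ of Lemma 6(b) for $(\theta_0,K)$, and call the balls of radius $2^{j+16}$ about their vertices the *envelopes of class $j$*. Their total radius is $O(cx/K)$. Assume that (ii) fails.

*Step 1: Sites.* An end $u$ of a crowded class $j$ edge is *relevant* if it has $m_{k_1}<1$ and $B(u,2^{j-k_1-2})$ meets no envelope with class in $[j-k_3,j-d]$. Fix $j$ and one such envelope. The ends with $m_{k_1}<1$ that it excludes are within $2^{j-k_1}$ of one another, so their edges have weight less than 1. Summing over $j$ and the envelopes, the edges with an excluded end cost $O(2^{k_3}cx/K)\le\zeta\,cx/2$. Hence, for every $k$ in $I=\{k_1+2,\dots,k_2\}$, the edges with a relevant $k$-thin end cost at least $\zeta\,cx/2$.

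For each $j$ and each $k\in I$, put $\ell=2^{j-k-3}$ and choose a maximal $8\ell$-separated set of the relevant $k$-thin ends of class $j$ edges. For each chosen vertex $u$, call $B(u,2\ell)$ a *site* of class $j$ and *scale* $\ell$. By thinness, the class $j$ edges with an end in $B(u,8\ell)$ cost at most $2^{34}\ell$. So, for each $k$, the scales of the sites sum to at least $2^{-35}\zeta\,cx$. Keep only the sites and envelopes whose class has one residue modulo $d$, chosen so that the remaining scales sum to at least $\lambda|I|\,cx$.

For each site, fix an envelope of its class that contains $B(u,8\ell)$, and call it the envelope of the site. By relevance, an envelope of lower class that meets $B(u,8\ell)$ has class less than $j-k_3$, and so has diameter less than $\ell$. Sites of equal scale have classes differing by less than $k_3$. It follows that the centres of all the sites of scale $\ell$ are $8\ell$-separated.

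*Step 2: Discarding sites.* Apply Lemma 4 to $V$ with parameter $\sigma$. An edge is *long* for a site if it has an end in the site and has length greater than $\sigma\ell$. Discard a site if its centre is in $Z_{\log_2\ell}$, or if its long edges have weight greater than $\sigma$. An edge $e$ is long for at most two sites of each scale $\ell<c_e/\sigma$. So the discarded scales sum to at most $(C_1(\sigma)+4/\sigma^2)cx$. For large $k_2$, we can therefore fix one $k\in I$ whose remaining sites have scales summing to at least $\lambda\,cx/2$. We keep only these sites.

The *lower envelopes* of a site are the envelopes of lower class that meet it. One of them is *maximal* if it is not contained in another of higher class. The *own edges* of the site are the edges inside it that are not long and do not lie inside a lower envelope.

If two sites meet, the envelope of the one of lower class is a lower envelope of the other. Hence an edge is an own edge of at most one site. Similarly, an envelope $D$ is maximal for at most one site. Indeed, $D$ is too small to be a lower envelope of two sites of the same class. If it is a lower envelope of two sites of different classes, it lies in the envelope of the lower site, and so it is not maximal for the higher one.

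Discard a site if any of the following holds:

- its own edges cost more than $8\ell/\lambda$;
- its maximal envelopes have total radius greater than $\sigma\ell/(2N)$;
- it contains the top of its envelope.

The first rule removes scales summing to at most $\lambda\,cx/8$. The other two remove $O(N\,cx/(\sigma K))$, since the third removes at most one site for each envelope. For large $K$, the scales of the surviving sites sum to at least $\lambda\,cx/4$.

*Step 3: A piece in one site.* Consider a surviving site $B(u,2\ell)$. Apply Lemma 2 to its maximal envelopes and its own edges. The clusters have diameter at most $\sigma\ell$, and every lower envelope lies in a cluster. Detach the clusters that meet $B(u,3\ell/2)$. Only own and long edges leave them, so this costs at most $(2M/\ln N+4\sigma^2)\ell$.

Let $U'$ be $B(u,\ell)$ without the cluster vertices that are not tops. We disregard the edges inside clusters, and we keep the names own and long for the edges whose ends have moved to tops. Every edge with an end in $U'$ is own or long. The own edges now have length at most $3\sigma\ell$ and cost at most $M\ell$.

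Let $p_0$ be an end of the path $P$ that Lemma 4(b) gives for $u$, and put $\phi(q)=c(q,p_0)-c(u,p_0)$. For $q,q'\in B(u,8\ell)$,
$$|\phi(q)-\phi(q')|\le c(q,q')\le|\phi(q)-\phi(q')|+6\sigma\ell.\qquad(8)$$
Walking along $P$, and replacing cluster vertices by their tops, we see that every subinterval of $[-\ell/2,\ell/2]$ of length $4\sigma\ell$ contains $\phi(q)$ for some $q\in U'$. Let $\mu(t)$ be the weight of the own edges $qq'$ with $\phi(q)\le t<\phi(q')$. By (8), $\int\mu(t)\,dt\le M\ell$.

Choose $t_1\in[-\ell/2,-\ell/4]$ and $t_2\in[\ell/4,\ell/2]$ with $\mu(t_1),\mu(t_2)\le4M$. The vertices of $U'$ with $t_1<\phi\le t_2$, together with their clusters, form a set whose cut has weight at most $8M+\sigma$. The top of the envelope of the site lies outside this set. Hence the requirements in the set are at most $R$.

Start with $J=[-\ell/5,\ell/5]$, and consider the vertices of $U'$ with $\phi\in J$. Divide $J$ into five equal parts. If some part has no vertex of the largest requirement present in $J$, replace $J$ by that part and repeat. The largest requirement falls each time, so the process ends with parts of length $\ell'\ge5^{-R-2}\ell$. Choose vertices $a_1,a_2,a_3$, all of the largest requirement $\rho$, in the first, third and fifth parts.

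By the bound on $\int\mu$, there is $t\in[\sigma\ell,\ell'/3]$ with
$$t\sum_{i=1}^3\big(\mu(\phi(a_i)-t)+\mu(\phi(a_i)+t)\big)\le\frac{6M\ell}{\ln(\ell'/(3\sigma\ell))}.\qquad(9)$$
For $i=1,2$, let
$$I_i=\{q\in U':\phi(a_i)+t<\phi(q)\le\phi(a_{i+1})-t\},\qquad Q_i=I_i\cup\{a_i,a_{i+1}\}.$$
Reroute each own edge that leaves $I_i$ through $a_i$ or $a_{i+1}$, according to the side on which it leaves. By (8), its end in $I_i$ is within $t+9\sigma\ell\le10t$ of that vertex. So the extra cost is at most 20 times the bound in (9). Reroute each long edge that leaves $I_i$ through $a_i$, at a total cost of $O(\sigma\ell)$.

Let $w_i$ be the weight of a minimum $a_i$–$a_{i+1}$ cut inside $Q_i$. Take the sides of these two cuts that contain $a_2$, the vertices of $U'$ between $I_1$ and $I_2$, and the clusters of all these vertices. This set separates $a_2$ from $a_1$. Its cut consists of the two minimum cuts and of weight at most $3\sigma$ arising from long edges. Hence $w_1+w_2\ge\rho-3\sigma$. Choose $i$ with the larger $w_i$, and add weight $2\sigma$ to the edge $a_ia_{i+1}$.

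Apart from the clusters hanging from it, $Q_i$ is now a piece of length at least $5^{-R-2}\ell$. For small $\sigma$ and large $N$, its cost is at most $2M\ell$, so it is a $C$-piece. Moreover, the total extra cost of this step is then at most $\gamma(C)5^{-R-2}\ell/4$.

*Step 4: All the sites.* Carry out Step 3 for the surviving sites in order of decreasing class. We check that the sites do not interfere. Let $B$ be treated before $B'$, and let $D'$ be the envelope of $B'$.

If the two classes are equal, or if $D'$ misses $B$, then the sites are disjoint. Treating $B$ can only change the far ends of edges that are long for $B'$, and we continue to call these edges long. Otherwise $D'$ lies in one cluster of $B$. No edge inside a cluster is rerouted, and the top is the only vertex of a cluster through which edges are routed. If this top lies in $D'$, it is the top of $D'$, and so it is not in $B'$. Again only the far ends of long edges change. Thus Step 3 applies to $B'$.

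Conversely, $B'$ either misses the piece and the detached clusters of $B$, or lies in one detached cluster and avoids its top. So treating $B'$ preserves that piece and keeps those clusters detached.

Finally, split the instance at the tops of the detached clusters, as in Section 2. We obtain feasible vectors for smaller instances, containing disjoint $C$-pieces. Applying Lemma 7 to each of them gives a feasible plan of expected price at most
$$2cx-\sum_{\text{sites}}\tfrac12\gamma(C)5^{-R-2}\ell\le\Big(2-\tfrac18\gamma(C)5^{-R-2}\lambda\Big)cx.$$
This is (i). ∎

## 6 Integrality Gap and Approximation Algorithm

The lemmas above lead to the following theorem.

**Theorem 3** *There is an absolute constant $\varepsilon_0>0$ such that, for every instance of even multi-SNDP, we can sample a feasible plan of expected price at most $(2-\varepsilon_0)opt_{LP}$. In particular, the integrality gap of even multi-SNDP is at most $2-\varepsilon_0$.*

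**Proof:** Let $x$ be an optimal solution of (1). If the $\theta_0$-aligned edges cost at least $0.45\,cx$, Lemma 5(b) gives the plan. Assume that they do not.

Let $K_0=1$ and $\zeta=10^{-6}$. For $t=1,\dots,1000$, apply Lemma 8 with a value $k_1\ge40$ that exceeds all the earlier values of $k_2$ and satisfies
$$2\,(2^{18-k_1}/\theta_0)\,K_{t-1}^2\,C_1(\theta_0)\le0.005.\qquad(10)$$
Let $K_t$ be the larger of $K_{t-1}$ and the value $K$ given by the lemma. All these constants are absolute. If outcome (i) ever occurs, we are done. Otherwise we obtain numbers $k(1)<\dots<k(1000)$, and the sets of edges named in outcome (ii) together cost at most $0.001\,cx$.

Call an end of an edge *$t$-bad* if the end is $k(t)$-thin and the edge is $(\theta_0,K_{t-1})$-crowded. Suppose that an end is bad for three values $t<t'<t''$. Being $t$-bad, it has $m_{k_1}<1$ for the value $k_1$ used at $t'$. Being $t''$-bad, its edge is $(\theta_0,K_{t'})$-crowded. So the edge belongs to the set named in outcome (ii) at $t'$. Every edge outside these sets therefore has a bad end for at most four values of $t$. Hence we can fix $t$ such that the edges with a $t$-bad end cost at most $0.005\,cx$. Put $k=k(t)$ and $v=2^{18-k}$.

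Let $F_j$ be the set of $(\theta_0,K_{t-1})$-crowded edges of class $j$ with no $k$-thin end. Let $Y_j$ be a maximal $3\cdot2^{j-k}$-separated set of their ends. The balls of radius $2^{j-k}$ about $Y_j$ are disjoint, and the class $j$ edges with an end in any one of them have weight at least $2^{30-k}$. If $G_j$ is the cost of all the class $j$ edges, it follows that
$$|Y_j|\le2^{k-j-29}G_j.$$

Reroute each edge of $F_j$ through the vertices of $Y_j$ nearest to its two ends. In total this raises the cost by at most $12\cdot2^{-k}cx$. For each $j$ in turn, apply Lemma 1 to the middle edges of these paths. Call the result $\hat x$. It is feasible, so $c\hat x\ge cx$. The edges of $\hat x$ that are not $(\theta_0,v)$-heavy are of the following kinds.

- Middle edges of value less than $v$. These cost at most $\sum_j2|Y_j|\,v\,2^{j+2}\le2^{-8}cx$.
- End edges of the paths. These cost at most $6\cdot2^{-k}cx$.
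- Edges of $x$ with a $t$-bad end. These cost at most $0.005\,cx$.
- Edges of $x$ that are $\theta_0$-aligned. These cost less than $0.45\,cx$.
- Edges of $x$ that are $(\theta_0,K_{t-1})$-tame and not $\theta_0$-aligned. By Lemma 6(a) and (10), these cost at most $0.005\,cx$.

Hence $h_{\theta_0,v}(\hat x)\ge c\hat x-0.47\,cx$. Lemma 3(c), applied with a single part, gives a plan that dominates a convex combination of two feasible vectors. Its expected price is at most
$$2c\hat x-\frac v2(0.99\,c\hat x-0.94\,cx)\le(2+24\cdot2^{-k}-0.025v)\,cx\le(2-2^{-k})\,cx.$$
Since $k$ is bounded by an absolute constant, the theorem follows. ∎

The proof is constructive, and it gives the following algorithm. Let $\varepsilon=\varepsilon_0/2$.

**Input:** A complete graph with non-negative rational edge costs and even vertex requirements.

**Output:** A solution of multi-SNDP of cost at most $(2-\varepsilon)opt_{LP}$.

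**A0.** Form the metric instance of Section 2, and find an optimal solution $x$ of (1).

**A1.** If the $\theta_0$-aligned edges cost at least $0.45\,cx$, take the plan of Lemma 5(b) and go to A4.

**A2.** Make the applications of Lemma 8 listed in the proof of Theorem 3. If one of them returns a plan, go to A4.

**A3.** Construct $\hat x$, and sample a plan by Lemma 3.

**A4.** If the price of the plan exceeds $(2-\varepsilon)cx$, return to A1. Otherwise complete the plan by Theorem 2, and map the solution back to $G$ along shortest paths.

**Theorem 4** *For every instance of even multi-SNDP, the above algorithm runs in expected polynomial time and returns a solution of cost at most $(2-\varepsilon)opt_{LP}$.*

**Proof:** The cost bound follows from step A4 and Theorems 1 and 2. By Theorem 3 and Markov's inequality, each attempt is accepted with probability at least $\varepsilon_0/4$.

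Only polynomially many scales are used. In a round of Lemma 4, each operation deletes a vertex or replaces an edge of length at least $\Lambda\ell/2$ by one of length at most $30\ell$, so a round has $O(|V|)$ operations. The real parameters chosen in Lemmas 2, 5 and 8 are found by examining piecewise linear functions with polynomially many breakpoints. The pigeonhole choices range over constantly many possibilities. The polyhedra in Lemmas 1 and 3 can be separated by minimum cut computations. So we can optimize over them, and write a point of the polytope in Lemma 3 as a convex combination of vertices, in polynomial time. Finally, the process in Lemma 3 takes polynomially many steps in expectation. ∎

## 7 Application of Even Multi-SNDP to Multi-SNDP

Our results have two consequences for requirements that are not all even.

**Corollary 1** *For every instance of multi-SNDP, a half-integral feasible vector of cost at most $(2-\varepsilon)opt_{LP}$ can be found in expected polynomial time.*

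**Proof:** Double the requirements, which doubles $opt_{LP}$. Apply Theorem 4 and halve the result. ∎

**Corollary 2** *If every odd requirement is at least $r_o$, then a solution of multi-SNDP of cost at most $(2-\varepsilon)(1+1/r_o)opt_{LP}$ can be found in expected polynomial time. For $r_o\ge4/\varepsilon$ the factor is at most $2-\varepsilon/2$.*

**Proof:** Raise each odd requirement by 1. If $x$ is feasible for the old requirements, then $(1+1/r_o)x$ is feasible for the new ones. Now apply Theorem 4. ∎

Our proof uses evenness in halving the requirements. It does not decide whether the integrality gap is bounded away from 2 over all instances with $r_l\ge2$. It also relies on repeated edges, and on requirements being given at the vertices rather than for arbitrary pairs.
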